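\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Finitely many shapes in mixed-integer convex representability without the Brunn--Minkowski theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed-integer convex formulation describes a set as a countable union of convex pieces. Zadik, Lubin and Vielma (2021) showed that if the pieces have the same volume, then they have finitely many shapes up to translation. Their proof rests on the Brunn--Minkowski inequality and on the characterization of its equality case. We give a short self-contained proof that assumes neither. It combines Fubini's theorem with the inspection of a single extreme point, and it keeps the bound of $2^d$ shapes for $d$ integer variables. We also shorten their two constructions with infinitely many recession cones and infinitely many shapes.
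\end{abstract}

\noindent\textbf{Keywords} Mixed-integer convex representability, convex bodies, difference body

\noindent\textbf{Mathematics Subject Classification} 90C11, 90C25, 52A40

\section{Introduction}

We work with mixed-integer convex programming (MICP) formulations in the sense of \cite{LZV,LVZ,ZLV}.

\begin{definition}
Let $M\subseteq\R^{n+p+d}$ be a closed convex set. For $z\in\R^d$ put
\[
A_z=\{x\in\R^n:(x,y,z)\in M\text{ for some }y\in\R^p\}.
\]
The \textbf{index set} of $M$ is $I=\{z:A_z\neq\emptyset\}$, and the convex sets $A_z$, $z\in I$, are its \textbf{$z$-projected sets}. The set $M$ induces an \textbf{MICP formulation} of $S=\bigcup_{z\in I\cap\Z^d}A_z$.
\end{definition}

The pieces of a bounded set $S$ are strongly constrained: Xu, Wei and Yu \cite{XWY} recently showed that $\cl(S)$ is then a finite union of compact convex sets. For unbounded $S$, Zadik, Lubin and Vielma \cite{ZLV} showed that the pieces can have infinitely many recession cones or infinitely many shapes. They also proved that pieces of equal volume fall into finitely many classes under translation \cite[Theorem 3.1]{ZLV}. That theorem is the subject of this paper.

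Its proof in \cite{ZLV} has two steps. The first sorts the integer indices by parity, as in the midpoint lemma of \cite{LZV}. The second carries all the difficulty, and it is a citation of the Brunn--Minkowski inequality together with its equality case.

The standard proof of the cited result is due to Kneser and S\"uss (see \cite[Theorem 7.1.1]{Sch}). It inducts on the dimension, matches parallel sections of two bodies by the volume they cut off, differentiates this matching, and applies an inequality between means. To settle equality, it then aligns the centroids and compares support functions in every direction. Klain's proof of the equality case \cite{Kl}, which \cite{ZLV} cites, starts from the inequality and uses mixed volumes, a separate planar argument, and a theorem on homothetic projections. The proofs by boxes and by Steiner symmetrization pass to a limit and need a further argument for equality, while transport proofs must first construct a transport map (see \cite{Ga,Kl}).

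This leads to our question: \emph{can the translation be found directly, without analyzing equality in a geometric inequality?} We show that it can. Our only estimate comes from the fact that the average of two intervals has the average of their lengths, and we never need to know when that estimate is tight. The proof uses no differentiation, inequality between means, approximation, centroid or support function.

Several ingredients are borrowed. The parity step is that of \cite{LZV,ZLV}. Lemma~\ref{lem:diff} is the classical lower bound for the difference body, usually deduced from Brunn--Minkowski. Its direct proof below is in the spirit of the proof of the isodiametric inequality by $n$ Steiner symmetrizations \cite[Chapter 2]{EG}. Integrating the volumes of the sets $A\cap(s-B)$ is familiar from Rogers and Shephard \cite{RS} and from the theory of convolution bodies \cite{AJV}, where Brunn--Minkowski is an input. Passing to pairs of points and fixing their sum resembles the doubling arguments for Brascamp--Lieb inequalities \cite{Li,BCCT}. What we have not found elsewhere is the proof of Lemma~\ref{lem:rigid}, whose statement is classical.

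Section~\ref{sec:main} contains the whole proof of the theorem. Section~\ref{sec:ex} is independent of it and treats the two constructions of \cite{ZLV}.

\section{Finitely many shapes}\label{sec:main}

We write $\Vol_k$ for Lebesgue measure on $\R^k$ and $\Vol=\Vol_n$. Sums and differences of sets are taken pointwise, so $L-L=\{a-a':a,a'\in L\}$. A \emph{convex body} is a compact convex set with nonempty interior. We use two elementary facts.
\begin{itemize}
\item[(F1)] If a convex set has positive finite volume, then its closure is a convex body of the same volume. Indeed, the boundary of a convex set is null. So the set contains a ball, and if it were unbounded it would contain cones of arbitrarily large volume.
\item[(F2)] A closed subset of a convex body $K$ with the same volume as $K$ equals $K$. Indeed, a proper closed subset misses an interior point of $K$, and hence a ball in $K$.
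\end{itemize}

\subsection{Averaging a set with its reflection does not decrease volume}

We begin with the one estimate that we need.

\begin{lemma}\label{lem:diff}
Every compact convex set $L\subseteq\R^n$ satisfies $\Vol\bigl(\tfrac12(L-L)\bigr)\geq\Vol(L)$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the two sides are equal. Let $n\geq2$ and $K=\frac12(L-L)$. For $t>0$, let $L^t$ be the set of $u\in\R^{n-1}$ whose fiber $\{r\in\R:(u,r)\in L\}$ has length at least $t$, and define $K^t$ likewise. The set $L^t$ is compact and convex, being a projection of $L\cap(L-te_n)$.

If $u,u'\in L^t$ have fibers $J,J'$, then the fiber of $K$ over $\frac12(u-u')$ contains the interval $\frac12(J-J')$, which has length at least $t$. Thus $K^t\supseteq\frac12(L^t-L^t)$. By Fubini's theorem and the induction hypothesis,
\[
\Vol(K)=\int_0^\infty\Vol_{n-1}(K^t)\,dt\geq\int_0^\infty\Vol_{n-1}(L^t)\,dt=\Vol(L).\qedhere
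\]
\end{proof}

\subsection{Equal volume forces a translation}

Each point $x$ of $\frac12(A+B)$ has an \emph{offset}, by which we mean a vector $v$ with $x+v\in A$ and $x-v\in B$. A volume count will show that, in the situation of interest, every two points share an offset. The lexicographically smallest point has only one offset, so that offset serves all points at once.

\begin{lemma}\label{lem:rigid}
Let $A,B\subseteq\R^n$ be convex bodies and let $C=\frac12(A+B)$. If $\Vol(C)\leq\Vol(A)=\Vol(B)$, then $A$ and $B$ are translates.
\end{lemma}

\begin{proof}
By compactness, each of $A$ and $B$ has a lexicographically smallest point. Translate each body so that this point is $0$. Consider the pairs that share an offset,
\[
D=\{(x,x'):\ x+v,\ x'+v\in A\ \text{ and }\ x-v,\ x'-v\in B\ \text{ for some }v\in\R^n\}.
\]
Then $D\subseteq C\times C$. The triples $(x,x',v)$ in this definition form a closed subset of $C\times C\times\frac12(A-B)$, so $D$ is compact.

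For $s\in\R^n$ let $L_s=A\cap(s-B)$. Given $a,a'\in L_s$, put
\[
x=\tfrac12(s+a-a'),\qquad x'=s-x,\qquad v=\tfrac12(a+a'-s).
\]
Then $x+v=a$ and $x'+v=a'$ lie in $A$, while $x-v=s-a'$ and $x'-v=s-a$ lie in $B$. Hence
\[
\{x:(x,s-x)\in D\}\supseteq\tfrac12s+\tfrac12(L_s-L_s).
\]
By Fubini's theorem and Lemma~\ref{lem:diff},
\begin{equation}\label{eq:count}
\begin{aligned}
\Vol(C)^2\geq\Vol_{2n}(D)&=\int_{\R^n}\Vol\{x:(x,s-x)\in D\}\,ds\\
&\geq\int_{\R^n}\Vol(L_s)\,ds=\Vol(A)\Vol(B).
\end{aligned}
\end{equation}
The hypothesis now gives $\Vol(C)=\Vol(A)=\Vol(B)$ and $\Vol_{2n}(D)=\Vol(C)^2$. By (F2), $D=C\times C$.

Let $x\in C$. Since $0\in C$, the points $x$ and $0$ share an offset $v$. Then $v\in A$ and $-v\in B$, so both $v$ and $-v$ are lexicographically nonnegative. Thus $v=0$ and $x\in A\cap B$. We have shown that $C\subseteq A\cap B$, and (F2) gives $A=C=B$.
\end{proof}

The theorem follows by parity. The statement in \cite{ZLV} refers to all $z$-projected sets, while its proof treats the integer indices, so we cover both readings.

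\begin{theorem}[{\cite[Theorem 3.1]{ZLV}}]\label{thm:main}
Let $M\subseteq\R^{n+p+d}$ induce an MICP formulation with index set $I$ and $z$-projected sets $A_z$, and let $0<\alpha<\infty$.
\begin{enumerate}
\item If $\Vol(A_z)=\alpha$ for all $z\in I\cap\Z^d$, then there are convex bodies $T_1,\dots,T_m$, with $m\leq2^d$, such that each $\cl(A_z)$ with $z\in I\cap\Z^d$ is a translate of some $T_i$.
\item If $\Vol(A_z)=\alpha$ for all $z\in I$, then all the sets $\cl(A_z)$ with $z\in I$ are translates of one convex body.
\end{enumerate}
When the sets $A_z$ are closed, for instance when $p=0$, these conclusions apply to the sets themselves.
\end{theorem}

\begin{proof}
Suppose that $A_z$, $A_w$ and $A_{(z+w)/2}$ have volume $\alpha$. Convexity of $M$ gives $\frac12(A_z+A_w)\subseteq A_{(z+w)/2}$, and this inclusion persists when all three sets are replaced by their closures. By (F1) and Lemma~\ref{lem:rigid}, $\cl(A_z)$ and $\cl(A_w)$ are translates.

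Since $I$ is convex, in case 2 this applies to all $z,w\in I$. In case 1 it applies to all $z,w\in I\cap\Z^d$ with $z\equiv w\pmod 2$, and there are $2^d$ residue classes.
\end{proof}

The condition $0<\alpha<\infty$ and the closures are implicit in \cite{ZLV}, whose proof takes the common volume to be a positive real number and applies a theorem on convex bodies. They are not a loss of strength, because the statement is false without them.

\begin{example}
Take $n=2$, $d=1$ and $I=[1,\infty)$. The families $A_z=[0,z]\times\{0\}$ and $A_z=[0,z]\times\R$ come from polyhedra $M$ and have constant volume $0$ and $\infty$, respectively. In neither family are two members translates. To see that closures are needed, take the closed convex set
\[
M=\bigl\{(x,y,z)\in[0,1]^2\times\R_+\times[1,\infty):\ 1/z\leq x_1+\sqrt{x_2y}\bigr\}.
\]
Here $A_z=[0,1]^2\setminus\bigl([0,1/z)\times\{0\}\bigr)$. These sets are distinct and have volume $1$. A translation between two of them would preserve their common closure $[0,1]^2$ and so would be zero. Hence no two are translates.
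\end{example}

\section{Infinitely many recession cones and shapes}\label{sec:ex}

Without the volume hypothesis the pieces can vary widely. This is so even for \emph{rational} formulations, those in which every unbounded image of $I$ under a rational affine map has a nonzero integer recession direction. We keep the two ideas used in \cite[Lemma 2.1 and Corollary 3.1]{ZLV}, a parabolic index set and a concave radius function. In the first construction, one matrix inequality replaces an infinite family of conic constraints.

\begin{proposition}
There is a rational MICP formulation whose sets $A_z$, $z\in I\cap\Z^d$, are pairwise disjoint and have infinitely many different recession cones.
\end{proposition}

\begin{proof}
Define $M\subseteq\R^{4+1+2}$ by
\[
(x_1,x_2)=z,\qquad
\begin{pmatrix}1&z_1&x_3\\ z_1&z_2&x_4\\ x_3&x_4&y\end{pmatrix}\succeq0.
\]
By the Schur complement, the matrix inequality says that $z_2\geq z_1^2$, $y\geq x_3^2$ and $(x_4-z_1x_3)^2\leq(z_2-z_1^2)(y-x_3^2)$. So $I=\{z:z_2\geq z_1^2\}$, and the sets $A_z\subseteq\{z\}\times\R^2$ are disjoint. For $k\in\Z$, the set $A_{(k,k^2)}$ is a line with direction $(0,0,1,k)$.

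If the linear part of a rational affine map sends $e_2$ to a nonzero vector, that vector is a rational recession direction of the image of $I$. Otherwise the image is a point or a rational line. Hence the formulation is rational.
\end{proof}

In the second construction, tangent lines let us write down linear inequalities directly, with no conic hulls.

\begin{proposition}
There are regular polygons $P^1,P^2,\ldots\subseteq\R^2$, with strictly increasing numbers of sides, such that the sets $P^j+je_1$ are pairwise disjoint and their union has a rational MICP formulation.
\end{proposition}

\begin{proof}
Let $r(z)=\frac12-\frac1{4z}$ and let $\ell_i$ be its tangent line at $i$. For positive integers $i\neq j$,
\[
\ell_i(j)-r(j)=\frac{(i-j)^2}{4i^2j}\geq\varepsilon_j:=\frac1{4j(j+1)^2}.
\]
Circumscribe a regular polygon $P^j$ about the disc of radius $r(j)$ centered at $0$. Give it more sides than its predecessors, and enough that it lies in the concentric disc of radius $r(j)+\varepsilon_j<\frac12$. The sets $P^j+je_1$ are then disjoint. Let $U_j$ be the set of outer unit normals to the sides of $P^j$, and put
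\[
M=\{(x,z):\ z\geq1,\quad u\cdot(x-ze_1)\leq\ell_i(z)\ \text{ for all integers }i\geq1\text{ and all }u\in U_i\}.
\]
At $z=j$ the inequalities with $i=j$ define $P^j+je_1$. The others are redundant there, because $\ell_i(j)\geq r(j)+\varepsilon_j$. Since $\ell_i\geq r>0$ on $[1,\infty)$, the index set is $[1,\infty)$, and so the formulation is rational.
\end{proof}

\end{document}
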